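\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\toP}{\xrightarrow{\Pr}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\bA}{\bs{A}}
\newcommand{\bH}{\bs{H}}
\newcommand{\bX}{\bs{X}}
\newcommand{\ba}{\bs{a}}
\newcommand{\bb}{\bs{b}}
\newcommand{\be}{\bs{e}}
\newcommand{\bu}{\bs{u}}
\newcommand{\bv}{\bs{v}}
\newcommand{\by}{\bs{y}}
\newcommand{\hu}{\hat{\bs{u}}}
\newcommand{\hv}{\hat{\bs{v}}}

\title{A Short Proof of the Exact Tail Condition for Estimating a Rank-One Direction}
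\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A rank-one matrix is observed in independent noise, and its left direction is estimated by the leading singular vector. Vianna found the exact tail condition under which the scaled error, maximized over the size of the signal, has the same limit for all deterministic directions. We give a short proof of the whole theorem. Sums over self-avoiding paths produce vectors that satisfy a three-term recurrence, and the leading singular vector is asymptotically a geometric series in these vectors. The threshold and the limiting error are read off from that series. The only result imported from random matrix theory is the classical limit of the norm of the noise matrix.
\end{abstract}

\noindent\textbf{Keywords:} random matrices; singular vectors; tail conditions; self-avoiding paths; three-term recurrences.

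\medskip
\noindent\textbf{Mathematics Subject Classification 2020:} 60B20; 15A18; 62H25.

\section{Introduction}

Principal component analysis and matrix denoising both project a data matrix onto its leading singular direction. When the data are a rank-one signal plus noise, part of the signal is lost in this projection. Since the size of the signal is usually unknown, it is natural to ask how large the loss can be over all sizes.

Vianna \cite[Theorem~3.1]{Vianna} answered this question for independent, identically distributed noise and determined exactly which tails are allowed. For one fixed size, the limiting error was known earlier \cite{BGN,Ding}. The proof in \cite{Vianna} imports three results: the limit of the norm of the noise \cite[Theorem~2.7]{DingYang}, the limits of the outlying singular value and its vectors \cite[Theorems~2.2--2.3]{Ding}, and eigenvalue rigidity \cite[Lemma~4.12]{Ding}. The last two rest on local laws for the resolvent. They are transferred to heavier tails by truncation and Wedin's inequality. A net then handles bounded sizes, and large sizes are treated with a separate law of large numbers.

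The proof below keeps only the first import, in the older form due to Silverstein \cite{Silverstein}, which involves neither the signal nor any singular vector. First, we construct vectors on which the noise acts by a three-term recurrence. This takes an estimate for row norms and one second-moment inequality, and the size of the signal plays no part in it. Next, we deduce the limiting error from the recurrence by linear algebra. That step is deterministic, so the size may depend on the noise, and uniformity follows from compactness. Finally, we obtain both converse statements from one inequality. No resolvent, local law, rigidity estimate, or earlier result on deformed matrices is used, and neither is the Marchenko--Pastur law.

Several ideas are borrowed. Three-term recurrences for sums over non-backtracking walks appear in Bai and Yin \cite{BaiYin} and Sodin \cite{Sodin}. Ding, Hopkins and Steurer \cite{DHS}, following \cite{HS}, use the fact that sums over self-avoiding paths are controlled by variances alone to build an estimator that replaces the leading eigenvector. Gaussian spiked models have been studied through approximate eigenvectors \cite{Peng} and tridiagonal reduction \cite{BV}, and the generating function of the Chebyshev polynomials describes eigenvectors of deformed Wigner matrices in \cite{HA}. The singular-vector identities used for diverging sizes and the large-entry argument for the converse are condensed from \cite{Vianna}. The contribution here is to use path sums to write down the leading singular vector itself, for arbitrary directions and directly under the exact tail condition.

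\section{Preliminaries}

\subsection{Matrix model and assumptions}

We keep the notation of \cite{Vianna}. Limits are taken as \(m\to\infty\), with \(N=N_m\) and \(c_{N,m}:=N/m\to c\in(0,\infty)\). The real random variable \(\Xi\) has mean zero and variance one, and \(\bX=(\Xi_{ij}/\sqrt m)\) is an \(N\times m\) matrix built from independent copies of \(\Xi\). Given deterministic unit vectors \(\bu\in\R^N\) and \(\bv\in\R^m\), put
\[
 \bA(\theta):=\bX+\theta\bu\bv^\top,\qquad\theta\geq0.
\]
The tail condition is
\begin{equation}
 \lim_{x\to\infty}x^4\,\Pr\{|\Xi|>x\}=0.
 \label{eq:tail}
\end{equation}
Silverstein's theorem \cite{Silverstein} states that, in this setting, \eqref{eq:tail} implies
\begin{equation}
 \|\bX\|_{\op}\toP1+\sqrt c.
 \label{eq:norm}
\end{equation}
For vectors, the symbols \(o(1)\) and \(o_{\Pr}(1)\) refer to the Euclidean norm.

\subsection{Singular vectors and the error}

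Write \(\sigma_1\geq\sigma_2\geq\cdots\) for singular values. Let \(\hu(\theta)\) be a leading unit left singular vector of \(\bA(\theta)\). Ties may be broken by any Borel rule, such as the one in \cite{Vianna}, and we complete the probability space so that suprema over \(\theta\) are measurable. The error and the comparison curve are
\[
 \cL_{N,m}(\theta):=\theta^2\left[1-|\bu^\top\hu(\theta)|^2\right],
 \qquad
 \cR_\gamma(\theta):=
 \begin{cases}
 \theta^2,&0\leq\theta\leq\gamma^{1/4},\\[3pt]
 \dfrac{\gamma(1+\theta^2)}{\gamma+\theta^2},&\theta>\gamma^{1/4}.
 \end{cases}
\]
With \(\cR_\gamma(\infty):=\gamma\), the curve is jointly continuous in \((\gamma,\theta)\in(0,\infty)\times[0,\infty]\). Its first branch rises to \(\sqrt\gamma\), and its second runs monotonically from \(\sqrt\gamma\) to \(\gamma\). Hence
\begin{equation}
 \sup_{\theta\geq0}\cR_\gamma(\theta)
 =\sup_{\theta>\gamma^{1/4}}\cR_\gamma(\theta)
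 =\gamma\vee\sqrt\gamma.
 \label{eq:supR}
\end{equation}

\section{Main results}

The following is \cite[Theorem~3.1]{Vianna}. Part (i) is proved in Sections~\ref{sec:recurrence} and~\ref{sec:all}, and the other two parts in Section~\ref{sec:failure}.

\begin{theorem}
\label{thm:main}
\leavevmode
\begin{enumerate}
\item[\textup{(i)}] If \eqref{eq:tail} holds, then all deterministic sequences of unit vectors \(\bu,\bv\) satisfy
\begin{gather}
 \sup_{\theta\geq0}\left\{\cL_{N,m}(\theta)-\cR_{c_{N,m}}(\theta)\right\}\toP0,
 \label{eq:curve}\\
 \sup_{\theta\geq0}\cL_{N,m}(\theta)\toP c\vee\sqrt c.
 \label{eq:largest}
\end{gather}
\item[\textup{(ii)}] If \eqref{eq:tail} fails, let \(c\in(0,\infty)\) be arbitrary, let \(N_m=\lfloor cm\rfloor\), and let \(\bu,\bv\) be the first coordinate vectors. Then, for some constants \(\varepsilon,\theta_0>0\) and some subsequence \(m_k\),
\[
 \liminf_{k\to\infty}\Pr\left\{\cL_{N_{m_k},m_k}(\theta_0)>(c\vee\sqrt c)+\varepsilon\right\}>0.
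\]
In particular, \eqref{eq:largest} is false for these directions.
\item[\textup{(iii)}] If \(\Pr\{|\Xi|>x\}=x^{-\alpha}\ell(x)\) with \(2<\alpha<4\) and \(\ell\) slowly varying, then \(\sup_{\theta\geq0}\cL_{N,m}(\theta)\toP\infty\) for all deterministic sequences of unit vectors \(\bu,\bv\).
\end{enumerate}
\end{theorem}

\subsection{A three-term recurrence}
\label{sec:recurrence}

To treat rows and columns together, set \(n:=N+m\) and
\[
 \bH:=\begin{pmatrix}\bs0&\bX\\ \bX^\top&\bs0\end{pmatrix},
 \qquad
 \bs D:=\begin{pmatrix}\bs I_N&\bs0\\ \bs0&c\bs I_m\end{pmatrix},
 \qquad
 \bs x:=\begin{pmatrix}\bu\\ \bv\end{pmatrix}.
\]
We begin with a standard estimate for the rows of \(\bH\).

\begin{lemma}
\label{lem:rows}
Under \eqref{eq:tail},
\[
 \max_i\Big|\sum_jH_{ij}^2-D_{ii}\Big|\toP0,
 \qquad
 \max_i\sum_jH_{ij}^4\toP0.
\]
\end{lemma}

\begin{proof}
For each \(\varepsilon>0\), we have \(\Pr\{\max_{i,j}|H_{ij}|>\varepsilon\}\leq Nm\,\Pr\{|\Xi|>\varepsilon\sqrt m\}\to0\). So the second limit follows from the first, and in the first we may replace each \(\Xi_{ij}^2\) by \(\Xi_{ij}^2\wedge m\). The variable \(Y:=\Xi^2\wedge m\) satisfies \(\E Y\to1\), and integrating the tail gives \(\E Y^2=O(\log m)\) and \(\E Y^4=o(m^2)\). The \(i\)-th row sum is now \(S/m\), where \(S\) is a sum of \(r\in\{m,N\}\) independent copies of \(Y\) and \(\E S/m\to D_{ii}\). Since
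\[
 \E(S-\E S)^4\leq16r\,\E Y^4+3r^2(\E Y^2)^2=o(m^3),
\]
we get \(\Pr\{|S-\E S|>\varepsilon m\}=o(1/m)\). A union bound over the \(n\) rows finishes the proof.
\end{proof}

\begin{lemma}
\label{lem:recurrence}
Under \eqref{eq:tail}, there are random vectors \(\bu_k\in\R^N\) and \(\bv_k\in\R^m\), with \(\bu_0=\bu\), \(\bv_0=\bv\), \(\bu_{-1}=\bs0\) and \(\bv_{-1}=\bs0\), such that for each fixed \(k\geq0\),
\begin{gather}
 \bX\bv_k=\bu_{k+1}+\bu_{k-1}+o_{\Pr}(1),
 \qquad
 \bX^\top\bu_k=\bv_{k+1}+c\,\bv_{k-1}+o_{\Pr}(1),
 \label{eq:rec}\\
 \bu^\top\bu_{k+1}\toP0,
 \qquad
 \bv^\top\bv_{k+1}\toP0.
 \label{eq:start}
\end{gather}
\end{lemma}

\begin{proof}
Let \(\cP_k\) be the set of \emph{paths} \(p=(p_0,\ldots,p_k)\) of distinct indices in \(\{1,\ldots,n\}\). Define
\[
 H_p:=\prod_{l=1}^kH_{p_{l-1}p_l},
 \qquad
 \by_k=\begin{pmatrix}\bu_k\\ \bv_k\end{pmatrix}
 :=\sum_{p\in\cP_k}x_{p_0}H_p\,\be_{p_k},
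\]
where \(\be_i\) is the \(i\)-th coordinate vector. Let \(\by_k^{(j)}\) be the part of this sum coming from paths that contain \(j\). We have \(\by_0=\bs x\) and \(\by_1=\bH\bs x\), which is \eqref{eq:rec} for \(k=0\).

\emph{Second moments.} Fix \(k\geq1\). Suppose that, for each \(p\in\cP_k\), the variable \(M_p\) is a product of entries \(H_{ij}\) over \(r\) distinct unordered pairs \(\{i,j\}\) whose union is \(\{p_0,\ldots,p_k\}\). If \(p\) and \(q\) have different index sets, some centered entry occurs exactly once in \(M_pM_q\), so \(\E[M_pM_q]=0\). Each index set belongs to \((k+1)!\) paths, and \(\E M_p^2\leq m^{-r}\). Applying Cauchy--Schwarz within each index set gives, for deterministic scalars or vectors \(\bs f_p\),
\begin{equation}
 \E\Big\|\sum_{p\in\cP_k}M_p\bs f_p\Big\|^2
 \leq\frac{(k+1)!}{m^r}\sum_{p\in\cP_k}\|\bs f_p\|^2.
 \label{eq:second}
\end{equation}

Take \(M_p=H_p\), so that \(r=k\). A deterministic unit vector \(\bs z\) satisfies \(\sum_px_{p_0}^2z_{p_k}^2\leq2n^{k-1}\), and hence \(\E(\bs z^\top\by_k)^2=O(1/m)\). The choices \(\bs z=(\bu,\bs0)\) and \(\bs z=(\bs0,\bv)\) prove \eqref{eq:start}. Likewise, since \(\sum_px_{p_0}^2\leq2n^k\) and each path contains \(k+1\) indices,
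\begin{equation}
 \E\|\by_k\|^2=O(1),
 \qquad
 \E\sum_j\|\by_k^{(j)}\|^2=O(1).
 \label{eq:bounded}
\end{equation}
These two bounds also hold for \(k=0\), when both quantities equal \(2\).

\emph{Adding one step.} For \(k\geq1\), split the sum
\[
 \bH\by_k=\sum_{p\in\cP_k}\sum_{i\neq p_k}x_{p_0}H_pH_{p_ki}\,\be_i
\]
according to the position of \(i\).
\begin{itemize}
\item The terms in which \(i\) is not on \(p\) add up to \(\by_{k+1}\).
\item If \(i=p_l\) with \(l\leq k-2\), the pair \(\{p_k,p_l\}\) does not occur in \(H_p\). For each such \(l\), inequality \eqref{eq:second} with \(r=k+1\) shows that the sum of these terms has expected squared norm \(O(1/m)\).
\item If \(i=p_{k-1}\), write \(j=p_k\). Then \((p_0,\ldots,p_{k-1})\) is any path that ends at \(i\) and avoids \(j\). These terms therefore form the vector with \(i\)-th coordinate
\[
 \Big(\sum_jH_{ij}^2\Big)(\by_{k-1})_i-\sum_jH_{ij}^2\,(\by_{k-1}^{(j)})_i.
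\]
By Lemma~\ref{lem:rows} and \eqref{eq:bounded}, the first part is \(\bs D\by_{k-1}+o_{\Pr}(1)\). By Cauchy--Schwarz and the same two facts, the second part has squared norm at most
\[
 \Big(\max_i\sum_jH_{ij}^4\Big)\sum_j\|\by_{k-1}^{(j)}\|^2\toP0.
\]
\end{itemize}
Thus \(\bH\by_k=\by_{k+1}+\bs D\by_{k-1}+o_{\Pr}(1)\), which is \eqref{eq:rec}.
\end{proof}

\subsection{From the recurrence to all values of \texorpdfstring{\(\theta\)}{theta}}
\label{sec:all}

\begin{lemma}
\label{lem:deterministic}
Consider deterministic matrices \(\bX\) and vectors \(\bu_k,\bv_k\), with the initial values of Lemma~\ref{lem:recurrence}, for which \eqref{eq:norm}, \eqref{eq:rec} and \eqref{eq:start} hold as ordinary limits along some sequence of dimensions. If \(\theta_m\to\theta\in(c^{1/4},\infty]\) along that sequence, then \(\cL_{N,m}(\theta_m)\to\cR_c(\theta)\).
\end{lemma}

\begin{proof}
Write \(\bA=\bA(\theta_m)\) and \(\hu=\hu(\theta_m)\).

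\emph{Orthogonality.} By \eqref{eq:norm} and \eqref{eq:rec}, each \(\bu_k\) and \(\bv_k\) stays bounded. We claim that, for fixed \(0\leq j\leq k\),
\begin{equation}
 \bu_j^\top\bu_k\to c^{\lceil k/2\rceil}\delta_{jk},
 \qquad
 \bv_j^\top\bv_k\to c^{\lfloor k/2\rfloor}\delta_{jk}.
 \label{eq:gram}
\end{equation}
The case \(j=0\) follows from \eqref{eq:start}. For \(j\geq1\), substitute \(\bu_j=\bX\bv_{j-1}-\bu_{j-2}+o(1)\), apply \eqref{eq:rec} to \(\bX^\top\bu_k\), and use induction on \(j\):
\[
 \bu_j^\top\bu_k
 =\bv_{j-1}^\top(\bv_{k+1}+c\,\bv_{k-1})-\bu_{j-2}^\top\bu_k+o(1)
 =c\,\bv_{j-1}^\top\bv_{k-1}+o(1).
\]
In the same way, \(\bv_j^\top\bv_k=\bu_{j-1}^\top\bu_{k-1}+o(1)\). This proves \eqref{eq:gram}.

\emph{The case \(\theta<\infty\).} Put
\[
 \ba:=\sum_{k=0}^K\theta^{-k}\bu_k,
 \qquad
 \bb:=\sum_{k=0}^K\theta^{-k}\bv_k.
\]
For fixed \(K\), we have \(\bu^\top\ba\to1\) and \(\bv^\top\bb\to1\). Summing \eqref{eq:rec} therefore gives
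\begin{align*}
 \bA\bb&=(\theta+1/\theta)\,\ba+\theta^{-K}(\bu_{K+1}-\bu_K/\theta)+o(1),\\
 \bA^\top\ba&=(\theta+c/\theta)\,\bb+\theta^{-K}(\bv_{K+1}-c\,\bv_K/\theta)+o(1),
\end{align*}
where the rank-one term supplies the summands \(\theta\bu_0\) and \(\theta\bv_0\). By \eqref{eq:gram}, the terms carrying \(\theta^{-K}\) have limiting norms \(O((c^{1/4}/\theta)^K)\). If we let \(K=K_m\to\infty\) slowly enough, these terms vanish in the limit, the \(o(1)\) terms still tend to zero, and
\begin{equation}
 \bu^\top\ba\to1,
 \qquad
 \|\ba\|^2\to\sum_{k=0}^\infty\frac{c^{\lceil k/2\rceil}}{\theta^{2k}}
 =\frac{1+c\theta^{-2}}{1-c\theta^{-4}}.
 \label{eq:series}
\end{equation}
Since \(\|\bA\|_{\op}\) is bounded, it follows that \(\bA\bA^\top\ba=\lambda\ba+o(1)\), where
\[
 \lambda:=(\theta+1/\theta)(\theta+c/\theta)
 =(1+\sqrt c)^2+(\theta-\sqrt c/\theta)^2>(1+\sqrt c)^2.
\]

The matrices \(\bA\) and \(\bX\) agree on the hyperplane \(\bv^\perp\), so \(\sigma_2(\bA)\leq\|\bX\|_{\op}\). Thus \(\bA\bA^\top\) has norm at most \(\|\bX\|_{\op}^2\) on its invariant subspace \(\hu^\perp\). The component \(\bs w\) of \(\ba\) in that subspace satisfies
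\[
 \left(\lambda-\|\bX\|_{\op}^2\right)\|\bs w\|\leq\|\lambda\ba-\bA\bA^\top\ba\|\to0.
\]
By \eqref{eq:norm}, \(\bs w=o(1)\), that is, \(\hu=\pm\ba/\|\ba\|+o(1)\). Now \eqref{eq:series} yields
\[
 \cL_{N,m}(\theta_m)\to\theta^2\left[1-\frac{1-c\theta^{-4}}{1+c\theta^{-2}}\right]=\cR_c(\theta).
\]

\emph{The case \(\theta=\infty\).} Let \(s=\sigma_1(\bA)\), let \(\hv\) be the right singular vector paired with \(\hu\), and let \(\bs P=\bs I_N-\bu\bu^\top\). Since \(|s-\theta_m|\leq\|\bX\|_{\op}\), we have \(s/\theta_m\to1\). The equation \(s\hv=\bX^\top\hu+\theta_m(\bu^\top\hu)\bv\) shows that \(\hv=\pm\bv+o(1)\). Also \(s\bs P\hu=\bs P\bA\hv=\bs P\bX\hv\). By \eqref{eq:rec} and \eqref{eq:gram},
\[
 \cL_{N,m}(\theta_m)=(\theta_m/s)^2\|\bs P\bX\hv\|^2=\|\bs P\bu_1\|^2+o(1)\to c.
 \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Place all the matrices on one probability space. Relations \eqref{eq:norm}, \eqref{eq:rec} and \eqref{eq:start} are countably many limits in probability, and none involves \(\theta\). Every subsequence of dimensions therefore has a further subsequence along which they all hold almost surely. It is enough to prove \eqref{eq:curve} and \eqref{eq:largest} as ordinary limits along this further subsequence, for a fixed outcome at which those relations hold.

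The supremum in \eqref{eq:curve} is nonnegative, as \(\theta=0\) shows. If it does not tend to zero, there are \(\varepsilon>0\) and sizes \(\theta_m\) such that
\[
 \cL_{N,m}(\theta_m)>\cR_{c_{N,m}}(\theta_m)+\varepsilon
\]
for infinitely many \(m\). By compactness, we may assume that \(\theta_m\to\theta\in[0,\infty]\) along these \(m\). The right side then tends to \(\cR_c(\theta)+\varepsilon\). For \(\theta>c^{1/4}\), this contradicts Lemma~\ref{lem:deterministic}. For \(\theta\leq c^{1/4}\), it contradicts \(\cL_{N,m}(\theta_m)\leq\theta_m^2\to\cR_c(\theta)\). This proves \eqref{eq:curve}.

By \eqref{eq:curve} and \eqref{eq:supR}, the upper limit of \(\sup_\theta\cL_{N,m}(\theta)\) is at most \(c\vee\sqrt c\). By Lemma~\ref{lem:deterministic} with constant \(\theta_m\), the lower limit is at least \(\sup_{\theta>c^{1/4}}\cR_c(\theta)=c\vee\sqrt c\). This proves \eqref{eq:largest}.
\end{proof}

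\subsection{When the tail condition fails}
\label{sec:failure}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and (iii)]
Fix \(\theta>0\) and any unit vectors \(\bu,\bv\). With \(s=\sigma_1(\bA(\theta))\), we have
\[
 s\geq\max_{i,j}|X_{ij}|-\theta,
 \qquad
 s\,|\bu^\top\hu(\theta)|\leq\|\bA(\theta)^\top\bu\|\leq\theta+\|\bX^\top\bu\|.
\]
If some \(|X_{ij}|\) exceeds \(5\theta\) and \(\|\bX^\top\bu\|\leq\theta\), then \(|\bu^\top\hu(\theta)|\leq1/2\). Because the entries are independent, it follows that
\begin{equation}
 \Pr\left\{\cL_{N,m}(\theta)\geq\tfrac34\theta^2\right\}
 \geq1-e^{-\nu_m(\theta)}-\Pr\left\{\|\bX^\top\bu\|>\theta\right\},
 \label{eq:failure}
\end{equation}
where \(\nu_m(\theta):=Nm\,\Pr\{|\Xi|>5\theta\sqrt m\}\).

For (ii), choose \(\delta>0\) and \(x_k\to\infty\) with \(x_k^4\,\Pr\{|\Xi|>x_k\}\geq\delta\). Put \(\theta_0:=2\sqrt{1+c}\) and \(m_k:=\lfloor x_k^2/(5\theta_0)^2\rfloor\), discarding terms so that \(m_k\) increases. Since \(5\theta_0\sqrt{m_k}\leq x_k\),
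\[
 \liminf_{k\to\infty}\nu_{m_k}(\theta_0)\geq c\delta(5\theta_0)^{-4}>0.
\]
The weak law of large numbers gives \(\|\bX^\top\bu\|^2=m^{-1}\sum_j\Xi_{1j}^2\toP1<\theta_0^2\). So at \(\theta=\theta_0\) the right side of \eqref{eq:failure} has a positive lower limit along \(m_k\). As \(\tfrac34\theta_0^2=3+3c>(c\vee\sqrt c)+1\), part (ii) holds with \(\varepsilon=1\).

For (iii), we have \(x^{4-\alpha}\ell(x)\to\infty\), so \(\nu_m(\theta)\to\infty\) for every fixed \(\theta>0\). Since \(\E\|\bX^\top\bu\|^2=1\), Markov's inequality and \eqref{eq:failure} give
\[
 \liminf_{m\to\infty}\Pr\Big\{\sup_{\vartheta\geq0}\cL_{N,m}(\vartheta)\geq\tfrac34\theta^2\Big\}\geq1-\theta^{-2}.
\]
Letting \(\theta\to\infty\) proves (iii).
\end{proof}

\section*{Statements and Declarations}

\noindent\textbf{Data Availability.} This paper uses no data.

\end{document}
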